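\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\ve}{\varepsilon}
\newcommand{\ws}{\stackrel{*}{\rightharpoonup}}

\title[Nonnegative controllability by one scalar control]{Nonnegative controllability of nonlinear degenerate parabolic equations by one scalar control on a fixed set of small measure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We consider a one-dimensional degenerate reaction-diffusion equation controlled through its reaction coefficient. The diffusion satisfies an integrability condition, and the nonlinearity is one-sided Lipschitz, of polynomial growth and nonnegative at zero. We prove that there is a fixed measurable set $\omega$, of arbitrarily small measure, such that controls $p(t)\chi_\omega(x)$ steer every nonzero nonnegative state arbitrarily close in $L^2$ to every nonnegative state, at any prescribed time. The scalar $p$ vanishes except on two final time intervals, on each of which it is constant. A Baire-generic set has this property, and every such set is dense. We also show that a prescribed control region gives nonnegative approximate controllability if and only if it meets every interval in positive measure. One piecewise constant scalar control then suffices.
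\end{abstract}

\maketitle

\section{Introduction}

Let $I=(-1,1)$, and let $a$ be a diffusion coefficient which is positive in $I$ and vanishes at both endpoints. This paper concerns the equation
\[
u_t-(a(x)u_x)_x=\alpha(x,t)u+f(x,t,u)\qquad\text{in }Q_T:=I\times(0,T),
\]
where the control is the bounded coefficient $\alpha$. When $a(x)=1-x^2$, the variable $x$ is the sine of the latitude and the equation is an energy balance model of Budyko--Sellers type.

Floridia \cite[Theorem 1.4]{F} proved that this equation is approximately controllable between nonnegative states at any time, by controls with two static steps. Those controls act on the whole of $I$, and their spatial shape is designed anew for each initial state, target and accuracy. The case of a control confined to a set of latitudes is posed in \cite[Section 4]{F} as an open problem.

We show that the spatial shape can be fixed once and for all, and can be the indicator function of a set of arbitrarily small measure. Only two amplitudes and two durations remain to be chosen. We also determine exactly which fixed control regions give nonnegative approximate controllability.

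\subsection{Problem formulation}
We study the problem
\begin{equation}\label{PS}
\begin{cases}
u_t-(au_x)_x=\alpha u+f(x,t,u)&\text{in }Q_T,\\
\text{boundary conditions as in (Deg)},\\
u(\cdot,0)=u_0\in L^2(I),
\end{cases}
\end{equation}
under the following assumptions.

\begin{itemize}
\item[(SL)] $f:I\times(0,\infty)\times\R\to\R$ is a Carath\'eodory function. There are $\nu\ge0$ and $\vartheta\ge1$ such that, for a.e. $(x,t)$, we have $0\le f(x,t,0)\le\nu$ and
\[
-\nu\big(1+|y|^{\vartheta-1}+|z|^{\vartheta-1}\big)\le\frac{f(x,t,y)-f(x,t,z)}{y-z}\le\nu\qquad(y\ne z).
\]
\item[(Deg)] $a\in C([-1,1])\cap C^1(I)$, $a>0$ in $I$, $a(\pm1)=0$, and one of the following holds.
\begin{itemize}
\item[(W)] $1/a\in L^1(I)$. The boundary conditions are $\beta_0u+\beta_1au_x=0$ at $x=-1$ and $\gamma_0u+\gamma_1au_x=0$ at $x=1$, where $(\beta_0,\beta_1)$ and $(\gamma_0,\gamma_1)$ are nonzero and $\beta_0\beta_1\le0\le\gamma_0\gamma_1$.
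\item[(S)] $1/a\notin L^1(I)$, and $\xi_a(x):=\int_0^x ds/a(s)$ belongs to $L^1(I)$. The boundary conditions are $au_x=0$ at $x=\pm1$.
\end{itemize}
\end{itemize}

These assumptions include those of \cite{F}, after extending $f$ by zero for $t>T$. We need neither the bounds $\vartheta<3$ and $\vartheta<4$, nor the condition on $f_t$, nor $f(x,t,0)=0$. Solutions are defined in Section \ref{sec:wp}.

We write $H=L^2(I)$, with norm $\|\cdot\|$, and $H_+=\{v\in H:v\ge0\}$. A \emph{scalar control with profile} $\mu$ is a control $\alpha(x,t)=p(t)\mu(x)$.

\begin{definition}
A \emph{double pulse} is a quadruple $\kappa=(P_1,P_2,\tau_1,\tau_2)$ of positive numbers. Its duration is $|\kappa|=\tau_1+\tau_2$. For $T>|\kappa|$ we set
\[
p_{\kappa,T}(t)=
\begin{cases}
0,&t\le T-\tau_1-\tau_2,\\
P_1/\tau_1,&T-\tau_1-\tau_2<t\le T-\tau_2,\\
-P_2/\tau_2,&T-\tau_2<t\le T.
\end{cases}
\]
\end{definition}

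Profiles will be taken from the following Baire spaces. For a measurable set $E\subset I$, let
\[
X_E=\{\chi_\omega:\ \omega\subset E\text{ measurable}\},
\]
with the $L^1$ distance. Let $X_c$ be the set of continuous functions $[-1,1]\to(0,1)$, with the uniform distance.

\subsection{Main results}

\begin{theorem}\label{T1}
Assume {\rm(Deg)}, and let $X=X_I$ or $X=X_c$. There is a dense $G_\delta$ set $X^*\subset X$, depending only on $a$ and the boundary conditions, such that every $\mu\in X^*$ has a countable family $\mathcal P$ of double pulses with the following property.

For every $f$ satisfying {\rm(SL)}, $T>0$, $u_0\in H_+\setminus\{0\}$, $u^*\in H_+$ and $\ve>0$, there is $\kappa\in\mathcal P$ with $|\kappa|<\min\{T,\ve\}$ such that the solution of \eqref{PS} with $\alpha=p_{\kappa,T}(t)\mu(x)$ satisfies
\[
\|u(\cdot,T)-u^*\|<\ve .
\]
In particular, one can take $\mu=\chi_\omega$ with $|\omega|$ arbitrarily small.
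\end{theorem}

Thus neither the profile nor the list of pulses depends on the nonlinearity, the time, the states or the accuracy. The control has two active steps for every $T$. Counting the initial period without control, it has three steps in the terminology of \cite{F}.

Next, suppose that the control is confined to a prescribed measurable set $E\subset I$. Its essential closure is
\[
\widehat E=\{x\in I:\ |E\cap(x-r,x+r)|>0\ \text{ for every }r>0\}.
\]
This set is closed in $I$, and $|E\setminus\widehat E|=0$. For a generic subset of $E$, nothing is lost by passing to one scalar control.

\begin{theorem}\label{T2}
Assume {\rm(Deg)}, and let $E\subset I$ be measurable. There is a dense $G_\delta$ set $X_E^*\subset X_E$ such that the following holds for every $\chi_\omega\in X_E^*$, every $f$ satisfying {\rm(SL)}, every $T>0$ and every $u_0\in H$, of any sign. The sets of final states $u(\cdot,T)$ produced by
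\begin{enumerate}
\item the controls $p(t)\chi_\omega(x)$ with $p$ piecewise constant,
\item the controls $\alpha\in L^\infty(Q_T)$ vanishing for $x\notin E$,
\item the controls $\alpha\in L^\infty(Q_T)$ vanishing for $x\notin\widehat E$
\end{enumerate}
have the same closure in $H$.
\end{theorem}

In Theorem \ref{T2} the number of steps of $p$ is finite, but may depend on the target and the accuracy. The next result identifies the largest region on which the final state can be prescribed.

\begin{theorem}\label{T3}
Assume {\rm(Deg)} and {\rm(SL)}. Let $E,G\subset I$ be measurable and let $\chi_\omega\in X_E^*$. The following are equivalent.
\begin{enumerate}
\item[(i)] $|G\setminus\widehat E|=0$.
\item[(ii)] For all $T>0$, $u_0\in H_+\setminus\{0\}$, $u^*\in H_+$ and $\ve>0$, some control $p(t)\chi_\omega(x)$ with $p$ piecewise constant gives $\|u(\cdot,T)-u^*\|_{L^2(G)}<\ve$.
\item[(iii)] For some $T>0$, the same approximation is possible for all such $u_0,u^*,\ve$ with controls $\alpha\in L^\infty(Q_T)$ vanishing for $x\notin E$.
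\end{enumerate}
In particular, controls supported in $E$ give nonnegative approximate controllability in $L^2(I)$ if and only if $|E\cap J|>0$ for every nonempty open interval $J\subset I$.
\end{theorem}

Finally, neither the two signs of the pulse nor the irregularity of $\omega$ can be avoided in Theorem \ref{T1}.

\begin{proposition}\label{sharp}
Assume {\rm(Deg)} and {\rm(SL)}, and let $0\le\mu\in L^\infty(I)$.
\begin{enumerate}
\item[(a)] For every $T>0$ and $u_0\in H_+\setminus\{0\}$, the final states produced by $p(t)\mu(x)$, with $p$ bounded and not changing sign, are not dense in $H_+$.
\item[(b)] Suppose that $f=0$ and that $\mu$ is a.e. constant on some interval. Then there are $u_0,u^*\in H_+\setminus\{0\}$ such that $\|u(\cdot,T)-u^*\|$ is bounded below by a positive constant, for all $T>0$ and all bounded $p$.
\end{enumerate}
\end{proposition}

By (b), every set $\omega$ in Theorem \ref{T1} satisfies $0<|\omega\cap J|<|J|$ for every nonempty open interval $J\subset I$.

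\subsection{Outline of the paper}
Section \ref{sec:wp} defines the solutions and gives two estimates that are uniform in the nonlinearity. The main results are proved in Section \ref{sec:proofs}. Section \ref{sec:climate} discusses energy balance models and some open problems. The proofs of the well-posedness statements are in Section \ref{sec:app}.

\subsection{State of the art in multiplicative controllability}
The subject goes back to Ball, Marsden and Slemrod \cite{BMS}, who found a compactness obstruction to exact controllability with scalar bilinear controls. Khapalov \cite{K} proved nonnegative approximate controllability of uniformly parabolic equations with at most three static controls. Degenerate equations were treated in large time in \cite{CF,F1}, and at any time in \cite{F}. See \cite{Fd,Ouz} for several space dimensions and \cite{FNT} for sign-changing states. In all these works the spatial shape of the control depends on the data.

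For localized controls, Fern\'andez and Khapalov \cite{FK} proved that a fixed proper subinterval does not give nonnegative approximate controllability of the heat equation, whereas a moving one does. Liu \cite{Liu} studies moving supports for quasilinear equations. The necessity part of Theorem \ref{T3} adapts the comparison argument of \cite[Theorem 1]{FK}, and Proposition \ref{sharp}(b) uses the test function of \cite[Theorem 4]{FK}. Pouchol, Tr\'elat and Zhang \cite{PTZ} use indicator functions as additive controls, with sets that vary in time.

For fixed profiles, Alabau-Boussouira, Cannarsa and Urbani \cite{ACU} obtained local and semi-global exact controllability to the ground state solution with one scalar input. The closest global result known to us is due to Duca, Pozzoli and Urbani \cite{DPU}. They prove small-time approximate controllability between states of the same sign for a nonlinear heat equation on $\mathbb T^d$. They use at least $2d+1$ scalar controls and an iterated saturation argument. Theorem \ref{T1} needs one scalar control and two pulses, and it also holds on $\mathbb T^d$ (Remark \ref{manifold}). On the other hand, the profiles in \cite{DPU} are explicit and smooth, and that paper also treats Sobolev norms and nonlinearities that may cause blow-up. We do not obtain those features.

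Our proof rests on the failure of the exponential to commute with weak limits, an effect familiar in homogenization \cite{Tar}. If a profile oscillates rapidly, a very short pulse exponentiates it before diffusion averages it. A longer pulse exponentiates its average. We use this discrepancy to encode an arbitrary positive multiplier in an arbitrarily small perturbation of any given profile. A Baire argument, of the kind used for universal families of operators \cite{GE}, then gives one profile that encodes all multipliers. Generic potentials were used for bilinear Schr\"odinger equations, by spectral methods, in \cite{MS}. The realization of a multiplication by a large control of short duration is already used in \cite{F,DPU}.

\section{Well-posedness}\label{sec:wp}

\subsection{Weighted Sobolev spaces}
Let $V$ be the space of locally absolutely continuous $v\in H$ with $\sqrt a\,v'\in H$. In case (W) these functions are continuous on $[-1,1]$. In that case we also require $v(-1)=0$ if $\beta_1=0$, and $v(1)=0$ if $\gamma_1=0$. Define
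\[
\mathfrak b(v,w)=\int_Iav'w'\,dx-\frac{\beta_0}{\beta_1}v(-1)w(-1)+\frac{\gamma_0}{\gamma_1}v(1)w(1).
\]
A boundary term is omitted when its denominator vanishes, and both are omitted in case (S). Put $\|v\|_V^2=\mathfrak b(v,v)+\|v\|^2$.

The form $\mathfrak b$ is densely defined, symmetric, nonnegative and closed. Let $-A$ be the associated self-adjoint operator. Then $Av=(av')'$ with the boundary conditions in (Deg). We write $S(t)=e^{tA}$.

\begin{lemma}\label{semigroup}
The strongly continuous semigroup $S$ has the following properties.
\begin{enumerate}
\item[(S1)] $S(t)$ preserves positivity and is a contraction in $H$ and in $L^\infty(I)$.
\item[(S2)] $S(t)$ is compact on $H$ for $t>0$.
\item[(S3)] $S(t)v>0$ a.e. for $t>0$ and $v\in H_+\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\subsection{Existence and uniqueness of solutions}
For a bounded function $c(x,t)$, let $U^c_{s,t}$ be the propagator of $z'=Az+cz$. If $k_1(t)\le c(x,t)\le k_2(t)$ with $k_1,k_2$ bounded, then
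\begin{equation}\label{lin}
e^{\int_s^tk_1}S(t-s)v\le U^c_{s,t}v\le e^{\int_s^tk_2}S(t-s)v\qquad(v\in H_+).
\end{equation}
In particular, $U^c_{s,t}$ has norm at most $e^{\int_s^tk_2}$ in $H$ and in $L^\infty(I)$.

A \emph{bounded solution} starting from $v\in L^\infty(I)$ at time $s$ is a bounded function $u\in C([s,T];H)$ such that
\[
u(t)=S(t-s)v+\int_s^tS(t-\sigma)\big[\alpha(\sigma)u(\sigma)+f(\cdot,\sigma,u(\sigma))\big]\,d\sigma .
\]
The bracket belongs to $L^2(s,T;H)$. Hence $u$ is also a variational solution in $L^2(s,T;V)\cap H^1(s,T;V')$.

If $u,\tilde u$ are bounded solutions with controls $\alpha,\tilde\alpha$, then $z=u-\tilde u$ satisfies
\begin{equation}\label{diff}
z'=Az+cz+(\alpha-\tilde\alpha)u,\qquad c=\tilde\alpha+\frac{f(\cdot,\cdot,u)-f(\cdot,\cdot,\tilde u)}{u-\tilde u}.
\end{equation}
Difference quotients are taken to be zero where their denominator vanishes. By (SL), $c$ is bounded and $c\le\|\tilde\alpha(t)\|_\infty+\nu$.

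\begin{proposition}\label{wp}
For $\alpha\in L^\infty(Q_T)$ and $v\in L^\infty(I)$ there is a unique bounded solution $t\mapsto\Phi^\alpha_{s,t}v$. The map $\Phi^\alpha_{s,t}$ extends continuously to $H$, and $t\mapsto\Phi_{s,t}^\alpha v$ is continuous in $H$ for every $v\in H$. With $\Lambda=\nu(t-s)+\int_s^t\|\alpha(\sigma)\|_\infty\,d\sigma$, for $v,w\in H$ we have
\begin{gather}
|\Phi^\alpha_{s,t}v|\le e^\Lambda\big(S(t-s)|v|+\nu(t-s)\big),\label{dom}\\
\|\Phi^\alpha_{s,t}v-\Phi^\alpha_{s,t}w\|\le e^\Lambda\|v-w\|.\label{lip}
\end{gather}
Moreover $\Phi^\alpha_{s,t}H_+\subset H_+$, and $\Phi^\alpha_{s,t}v>0$ a.e. if $t>s$ and $v\in H_+\setminus\{0\}$.
\end{proposition}

The \emph{solution} of \eqref{PS} is $u(t)=\Phi^\alpha_{0,t}u_0$. Under the assumptions of \cite{F} it is the strong solution considered there (Remark \ref{same}).

\subsection{Some further estimates}
For an integer $n\ge1$, let $\mathcal F_n$ be the class of functions $f$ satisfying (SL) with $\nu,\vartheta\le n$. Let $v_R=\max\{-R,\min\{v,R\}\}$. By Dini's theorem, $\|v-v_R\|\to0$ as $R\to\infty$, uniformly on compact subsets of $H$.

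\begin{lemma}\label{short}
Let $f\in\mathcal F_n$, $0<t-s\le1$ and $\int_s^t\|\alpha(\sigma)\|_\infty\,d\sigma\le P$. Then, for all $v\in H$ and $R>0$,
\[
\|\Phi^\alpha_{s,t}v-U^\alpha_{s,t}v\|\le2e^{P+n}\|v-v_R\|+C(n,P,R)\,(t-s).
\]
\end{lemma}

\begin{proof}
By \eqref{lin} and \eqref{lip}, replacing $v$ by $v_R$ costs at most the first term. By \eqref{dom}, the solution $u$ starting from $v_R$ is bounded on $[s,t]$ by $M=(R+n)e^{P+n}$. Hence $|f(\cdot,\cdot,u)|\le4nM^n$. Since
\[
u(t)-U^\alpha_{s,t}v_R=\int_s^tU^\alpha_{\sigma,t}f(\cdot,\sigma,u(\sigma))\,d\sigma ,
\]
we may take $C(n,P,R)=4nM^ne^P|I|^{1/2}$.
\end{proof}

\begin{lemma}\label{compact}
The closure $\mathcal K_n$ in $H$ of
\[
\{\Phi^0_{s,t}v:\ f\in\mathcal F_n,\ s\ge0,\ 1/n\le t-s\le n,\ \|v\|\le n\}
\]
is compact.
\end{lemma}

\begin{proof}
Let $f,s,t,v$ be as above, let $0<h\le1/(2n)$, and put $w=\Phi^0_{s,t-h}v$. By \eqref{dom},
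\[
|w|\le e^{n^2}\big(S(t-h-s)|v|+n^2\big).
\]
Since $t-h-s\ge1/(2n)$, (S2) shows that the right-hand side lies in a compact set depending only on $n$. Therefore $\|w\|\le C_n$ and
\[
\|w-w_R\|=\|(|w|-R)^+\|\le\eta_n(R),
\]
where $\eta_n(R)\to0$ as $R\to\infty$ and neither $C_n$ nor $\eta_n$ depends on $f,s,t,v,h$. Lemma \ref{short} gives
\[
\|\Phi^0_{s,t}v-S(h)w\|\le2e^n\eta_n(R)+C(n,0,R)\,h .
\]
This is arbitrarily small if we choose first $R$ and then $h$. For fixed $h$, the functions $S(h)w$ lie in a compact set. Hence the set in the statement is totally bounded.
\end{proof}

By these two lemmas, for every $n$ and $P>0$ we can fix $\tau(n,P)\in(0,1/n]$ such that
\begin{equation}\label{taun}
\|\Phi^\alpha_{s,t}v-U^\alpha_{s,t}v\|\le\frac1n
\end{equation}
whenever $f\in\mathcal F_n$, $v\in\mathcal K_n$, $t-s\le\tau(n,P)$ and $\int_s^t\|\alpha(\sigma)\|_\infty\,d\sigma\le P$. The sets $\mathcal K_n$ and the numbers $\tau(n,P)$ depend only on $A$ and on the indicated parameters.

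\section{Proof of the main results}\label{sec:proofs}

We write $\ws$ for weak-$*$ convergence in $L^\infty(I)$. We shall often use that a bounded, strongly convergent family of linear operators converges uniformly on compact sets.

\subsection{Short pulses and oscillating profiles}
For $q\in L^\infty(I)$ and $\tau>0$, let $e^{\tau A+q}$ denote the value at time one of the semigroup generated by $\tau A+q$. Its norm is at most $e^{\|q\|_\infty}$.

\begin{lemma}\label{limits}
\begin{enumerate}
\item[(a)] For $q\in L^\infty(I)$ and $v\in H$, we have $e^{\tau A+q}v\to e^qv$ in $H$ as $\tau\to0$.
\item[(b)] Let $\tau>0$ be fixed. If $q_j\ws q$ and $v_j\to v$ weakly in $H$, then $e^{\tau A+q_j}v_j\to e^{\tau A+q}v$ strongly in $H$.
\end{enumerate}
\end{lemma}

\begin{proof}
Iteration of Duhamel's formula gives
\begin{multline*}
e^{\tau A+q}v=S(\tau)v\\
+\sum_{k\ge1}\int_{0<s_1<\dots<s_k<1}S(\tau(1-s_k))\,q\,S(\tau(s_k-s_{k-1}))\cdots q\,S(\tau s_1)v\,ds .
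\end{multline*}
The $k$-th integrand has norm at most $\|q\|_\infty^k\|v\|$, and the simplex has volume $1/k!$. By dominated convergence, it suffices to pass to the limit in each integrand.

In (a), the integrand tends to $q^kv$. In (b), each semigroup factor is compact and so turns weak convergence into strong convergence. Multiplication by $q_j$ turns strong convergence into weak convergence. The first and the last factor are semigroup factors, so the integrand converges strongly.
\end{proof}

\begin{lemma}\label{mix}
Let $\lambda_1,\dots,\lambda_m\ge0$ be measurable functions on $I$ with sum $1$. There are measurable partitions $(F_1^j,\dots,F_m^j)$ of $I$ such that $\chi_{F_i^j}\ws\lambda_i$ as $j\to\infty$. In particular, every measurable $\theta$ with $0\le\theta\le\chi_E$ is the weak-$*$ limit of a sequence in $X_E$.
\end{lemma}

\begin{proof}
Divide $I$ into $j$ equal cells. Cut each cell $J$ into pieces of measures $\int_J\lambda_i$, and let $F_i^j$ be the union of the $i$-th pieces. The convergence holds against uniformly continuous functions, and hence against $L^1$ functions. For the last assertion, use the weights $\theta,1-\theta$ and intersect $F_1^j$ with $E$.
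\end{proof}

\subsection{Universal profiles}
In this subsection $X$ is either $X_E$ or $X_c$. In the second case we put $E=I$. The linear propagator over a double pulse $\kappa$ with profile $\mu$ is
\[
L_\kappa(\mu)=e^{\tau_2A-P_2\mu}\,e^{\tau_1A+P_1\mu}.
\]
Fix an enumeration of the polynomials with rational coefficients, and let $g_i$ be the product of the $i$-th polynomial and $\chi_E$. Let $\mathcal O_{i,n}$ be the set of $\mu\in X$ for which there is a double pulse $\kappa$ such that
\begin{equation}\label{O}
|\kappa|\le\tau(n,P_1+P_2),\qquad\sup_{v\in\mathcal K_n}\|L_\kappa(\mu)v-e^{g_i}v\|<\frac1n .
\end{equation}

\begin{proposition}\label{baire}
Each set $\mathcal O_{i,n}$ is open and dense in $X$.
\end{proposition}

\begin{proof}
If $\mu_j\to\mu$ in $X$, then $\mu_j\ws\mu$. By Lemma \ref{limits}(b), $L_\kappa(\mu_j)\to L_\kappa(\mu)$ uniformly on $\mathcal K_n$ for each fixed $\kappa$. So $\mathcal O_{i,n}$ is open.

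To prove density, write $g=g_i$ and fix $\mu_0\in X$ and a small $\delta\in(0,1/4)$. We first construct $P_1,P_2>0$ and functions $\rho,\theta_j$, with values between $0$ and $\chi_E$, such that
\begin{equation}\label{code}
\theta_j\ws\rho,\qquad e^{P_1\theta_j}\ws e^{P_2\rho+g}.
\end{equation}

\smallskip\noindent
\textbf{Step 1:} \emph{Construction of \eqref{code} when $X=X_E$.}
Write $\mu_0=\chi_{\omega_0}$ and set
\[
\rho=(1-\delta)\chi_{\omega_0}+\delta\chi_{E\setminus\omega_0},\qquad P_2=P,\qquad P_1=(1-\delta/2)P .
\]
On $E$ we have $\delta\le\rho\le1-\delta$, and therefore
\begin{align*}
m_-&:=e^{P_1\rho}\,e^{-P_2\rho}\le e^{-\delta^2P/2},\\
m_+&:=(1-\rho+\rho e^{P_1})\,e^{-P_2\rho}\ge\delta e^{\delta P/2}.
\end{align*}
Since $g$ is bounded, we can fix $P$ so large that $m_-<e^g<m_+$ on $E$. Define $\lambda:I\to[0,1]$ by
\[
\lambda m_++(1-\lambda)m_-=e^g\ \text{ on }E,\qquad\lambda=0\ \text{ outside }E .
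\]
Apply Lemma \ref{mix} with the weights $\lambda\rho$, $\lambda(1-\rho)$ and $1-\lambda$. Let $\theta_j$ equal $1$ on $E\cap F_1^j$, equal $\rho$ on $E\cap F_3^j$, and vanish elsewhere. On $E$,
\begin{align*}
\theta_j&\ws\lambda\rho+(1-\lambda)\rho=\rho,\\
e^{P_1\theta_j}&\ws\lambda\rho e^{P_1}+\lambda(1-\rho)+(1-\lambda)e^{P_1\rho}=e^{P_2\rho+g}.
\end{align*}
Outside $E$, the functions $\theta_j,\rho,g$ all vanish. This proves \eqref{code}.

We also need the weak-$*$ continuous functional
\[
d(\theta)=\int_{\omega_0}(1-\theta)\,dx+\int_{E\setminus\omega_0}\theta\,dx .
\]
It satisfies $d(\rho)=\delta|E|\le2\delta$, and $d(\chi_\omega)=\|\chi_\omega-\mu_0\|_{L^1}$ for $\omega\subset E$.

\smallskip\noindent
\textbf{Step 2:} \emph{Construction of \eqref{code} when $X=X_c$.}
Take $\delta$ so small that $\mu_0\pm\delta\in X_c$, and put $\rho=\mu_0$. Choose $B>0$ with $g+B\mu_0\ge0$. The function
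\[
\mathcal J(s)=\frac1{2\pi}\int_0^{2\pi}e^{s\sin y}\,dy
\]
is an increasing homeomorphism of $[0,\infty)$ onto $[1,\infty)$. Hence $\zeta=\mathcal J^{-1}(e^{g+B\mu_0})$ is continuous on $[-1,1]$. Choose $P_1>\|\zeta\|_\infty/\delta$, and set
\[
P_2=P_1+B,\qquad\theta_j(x)=\mu_0(x)+P_1^{-1}\zeta(x)\sin(jx).
\]
Then $\theta_j\in X_c$ and $\|\theta_j-\mu_0\|_\infty<\delta$. Periodic averaging gives $\theta_j\ws\mu_0$ and $e^{P_1\theta_j}\ws e^{P_1\mu_0}\mathcal J(\zeta)=e^{P_2\mu_0+g}$.

\smallskip\noindent
\textbf{Step 3:} \emph{Choice of the durations and of the profile.}
The numbers $P_1,P_2$ are now fixed. Write $L\approx L'$ if $\sup_{v\in\mathcal K_n}\|Lv-L'v\|<1/(4n)$. We make the following choices, in this order.

First, by Lemma \ref{limits}(a), choose $\tau_2\le\frac12\tau(n,P_1+P_2)$ such that
\[
e^{\tau_2A-P_2\rho}\,e^{P_2\rho+g}\approx e^g .
\]
Second, by \eqref{code}, $e^{P_1\theta_j}v\to e^{P_2\rho+g}v$ weakly for every $v\in H$. By Lemma \ref{limits}(b), we can choose $j$ such that
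\[
e^{\tau_2A-P_2\theta_j}\,e^{P_1\theta_j}\approx e^{\tau_2A-P_2\rho}\,e^{P_2\rho+g}.
\]
When $X=X_E$, we also require $d(\theta_j)<3\delta$.

Third, by Lemma \ref{limits}(a), choose $\tau_1\le\frac12\tau(n,P_1+P_2)$ such that the pulse $\kappa=(P_1,P_2,\tau_1,\tau_2)$ satisfies
\[
L_\kappa(\theta_j)\approx e^{\tau_2A-P_2\theta_j}\,e^{P_1\theta_j}.
\]
If $X=X_c$, then $\theta_j\in\mathcal O_{i,n}$ lies within $\delta$ of $\mu_0$, and we are done.

If $X=X_E$, Lemma \ref{mix} gives sets $\omega_k\subset E$ with $\chi_{\omega_k}\ws\theta_j$ as $k\to\infty$. By Lemma \ref{limits}(b), for large $k$ we have
\[
L_\kappa(\chi_{\omega_k})\approx L_\kappa(\theta_j),\qquad d(\chi_{\omega_k})<3\delta .
\]
Adding the four errors, we see that $\chi_{\omega_k}\in\mathcal O_{i,n}$, and this profile lies within $3\delta$ of $\mu_0$.
\end{proof}

By Baire's theorem,
\[
X^*:=\bigcap_{i,n}\mathcal O_{i,n}
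\]
is a dense $G_\delta$ subset of $X$. We denote it by $X_E^*$ when $X=X_E$. For $\mu\in X^*$ and each $(i,n)$, fix a pulse $\kappa_{i,n}$ satisfying \eqref{O}. Let $\mathcal P$ be the family of these pulses. None of these choices involves a particular $f$ or $T$.

\begin{proposition}\label{mult}
Let $\mu\in X^*$ and let $f$ satisfy {\rm(SL)}. Let $0\le s<t$, $v\in H$ and $\ve>0$, and let $g\in L^\infty(I)$ vanish outside $E$. There is $\kappa\in\mathcal P$ with $|\kappa|<\min\{t-s,\ve\}$ such that the control $\alpha=p_{\kappa,t}\,\mu$ satisfies
\[
\|\Phi^\alpha_{s,t}v-e^g\Phi^0_{s,t}v\|<\ve .
\]
\end{proposition}

\begin{proof}
Put $w=\Phi^0_{s,t}v$. The function $g$ is the a.e. limit of a uniformly bounded sequence of functions $g_i$. So we can fix $i$ with $\|e^{g_i}w-e^gw\|<\ve/2$.

Since $|\kappa_{i,n}|\le1/n$, the states $w_n=\Phi^0_{s,t-|\kappa_{i,n}|}v$ are defined for large $n$ and converge to $w$. For large $n$ we also have $f\in\mathcal F_n$ and $w_n\in\mathcal K_n$. Let $\alpha=p_{\kappa_{i,n},t}\,\mu$. As $0\le\mu\le1$, the integral of $\|\alpha(\sigma)\|_\infty$ over the pulse is at most $P_1+P_2$. Hence \eqref{taun} and \eqref{O} give
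\[
\|\Phi^\alpha_{s,t}v-e^{g_i}w_n\|
\le\|\Phi^\alpha_{t-|\kappa_{i,n}|,t}w_n-L_{\kappa_{i,n}}(\mu)w_n\|+\frac1n\le\frac2n .
\]
It remains to take $n$ large.
\end{proof}

\subsection{Nonnegative controllability}

\begin{proof}[Proof of Theorem \ref{T1}]
Take $E=I$, with $X^*$ and $\mathcal P$ as above. By Proposition \ref{wp}, $w=\Phi^0_{0,T}u_0$ is positive a.e. With the convention $\log0=-\infty$, put
\begin{equation}\label{gk}
\ell_k=\max\big\{-k,\min\{k,\log(u^*/w)\}\big\}\in L^\infty(I).
\end{equation}
Then $e^{\ell_k}w\to u^*$ a.e. and $0\le e^{\ell_k}w\le w+u^*$. So $\|e^{\ell_k}w-u^*\|<\ve/2$ for some $k$. Apply Proposition \ref{mult} with $g=\ell_k$, $s=0$, $t=T$, $v=u_0$ and accuracy $\ve/2$.

Finally, $X_I^*$ is dense in $X_I$, so it contains profiles arbitrarily close to $\chi_\emptyset$ in $L^1$.
\end{proof}

\subsection{Controls in a prescribed region}

\begin{proof}[Proof of Theorem \ref{T2}]
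Each of the three classes of controls is contained in the next, up to null sets. Fix $\alpha\in L^\infty(Q_T)$ vanishing for $x\notin\widehat E$. We must approximate $\Phi^\alpha_{0,T}u_0$ by means of scalar controls.

\smallskip\noindent
\textbf{Step 1:} \emph{Reduction to piecewise static controls.}
Suppose that $\alpha_j\to\alpha$ in $L^2(Q_T)$, with a uniform $L^\infty$ bound. If $u_0$ is bounded and $u$ is the solution with control $\alpha$, then \eqref{diff} and \eqref{lin} give
\[
\|\Phi^\alpha_{0,T}u_0-\Phi^{\alpha_j}_{0,T}u_0\|\le C\int_0^T\|(\alpha-\alpha_j)u\|\,dt\longrightarrow0 .
\]
By \eqref{lip}, the convergence extends to all $u_0\in H$. After cutting off in $x$ and averaging in $t$, we may therefore assume two things. First, $\alpha=0$ for $|x|>r$, where $0<r<1$. Second, $\alpha$ is independent of $t$ on each of $N_0$ equal subintervals of $(0,T)$.

\smallskip\noindent
\textbf{Step 2:} \emph{Passage from $\widehat E$ to $E$.}
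Divide $[-r,r]$ into $j$ equal cells $J$. If $|E\cap J|=0$, the interior of $J$ does not meet $\widehat E$, so $\alpha=0$ a.e. on $J$. Define
\[
\alpha_j(x,t)=\sum_{J:\,|E\cap J|>0}\frac{\chi_{E\cap J}(x)}{|E\cap J|}\int_J\alpha(y,t)\,dy .
\]
Each $\alpha_j$ is bounded, vanishes for $x\notin E$, and is static on the same time intervals as $\alpha$. The primitive $B_j(x,t)=\int_{-r}^x(\alpha_j-\alpha)\,dy$ vanishes at the endpoints of all cells, and $|B_j|\le4\|\alpha\|_\infty/j$. Since $a$ is bounded below on $[-r,r]$, for $v,w\in V$ we get
\begin{equation}\label{form}
\Big|\int_I(\alpha_j-\alpha)vw\,dx\Big|=\Big|\int_{-r}^rB_j\,(vw)'\,dx\Big|\le\eta_j\|v\|_V\|w\|_V ,
\end{equation}
where $\eta_j\to0$.

Let $u_0$ be bounded, and let $u,u_j$ be the solutions with controls $\alpha,\alpha_j$. Test the equation \eqref{diff} for $z=u_j-u$ with $z$. By \eqref{form} and $u_j=u+z$,
\[
\frac12\frac d{dt}\|z\|^2+\|z\|_V^2\le(1+\nu+\|\alpha\|_\infty)\|z\|^2+\eta_j\|z\|_V^2+\eta_j\|u\|_V\|z\|_V .
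\]
The energy estimate for $u$ gives $\int_0^T\|u\|_V^2\,dt\le C(1+\|u_0\|^2)$. When $\eta_j\le1/2$, the inequalities of Young and Gronwall therefore yield
\[
\|\Phi^{\alpha_j}_{0,T}u_0-\Phi^\alpha_{0,T}u_0\|\le C\eta_j(1+\|u_0\|),
\]
with $C$ independent of $j$ and $u_0$. For each fixed $j$, this inequality extends to $u_0\in H$ by continuity. Hence we may assume that $\alpha$ vanishes for $x\notin E$.

\smallskip\noindent
\textbf{Step 3:} \emph{A Lie--Trotter splitting.}
Let $N$ be a multiple of $N_0$, and put $h=T/N$ and $t_k=kh$. Let $q_k(x)$ be the value of $\alpha$ on $(t_{k-1},t_k)$, and define
\[
\Psi_kv=e^{hq_k}\Phi^0_{t_{k-1},t_k}v .
\]
Each $\Psi_k$ is Lipschitz with constant $e^{Lh}$, where $L=\nu+\|\alpha\|_\infty$. We claim that
\begin{equation}\label{trotter}
\Psi_N\circ\dots\circ\Psi_1(u_0)\longrightarrow\Phi^\alpha_{0,T}u_0\qquad\text{as }N\to\infty .
\end{equation}
Both sides are Lipschitz in $u_0$ with constant $e^{LT}$, so we may take $u_0$ bounded.

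On $[t_{k-1},t_k]$ let $u(t)=\Phi^\alpha_{0,t}u_0$ and $w(t)=\Phi^0_{t_{k-1},t}u(t_{k-1})$. By \eqref{dom}, these functions are bounded independently of $k$ and $N$. By \eqref{diff}, $z=u-w$ solves
\[
z'=Az+cz+q_ku,\qquad z(t_{k-1})=0,
\]
with $c$ uniformly bounded. Thus $\|z\|=O(h)$, and in $H$,
\[
z(t_k)=\int_{t_{k-1}}^{t_k}S(t_k-\sigma)\,q_ku(\sigma)\,d\sigma+O(h^2)=hq_ku(t_k)+o(h).
\]
The last error is uniform in $k$. Indeed, $u$ is uniformly continuous in $H$, and there are at most $N_0$ different functions $q_k$, so the products $q_ku(t)$ range in a fixed compact set. On the other hand,
\[
\Psi_ku(t_{k-1})=e^{hq_k}w(t_k)=w(t_k)+hq_ku(t_k)+O(h^2).
\]
Hence $\|u(t_k)-\Psi_ku(t_{k-1})\|=o(h)$, uniformly in $k$. Summing these $N$ errors, each multiplied by at most $e^{LT}$, proves \eqref{trotter}.

\smallskip\noindent
\textbf{Step 4:} \emph{Realization by one scalar control.}
Fix $N$ and $\ve>0$, and put $y_0=u_0$. Suppose that $y_{k-1}$ is known. The function $hq_k$ vanishes outside $E$. So Proposition \ref{mult} gives a double pulse with profile $\chi_\omega$ that steers $y_{k-1}$ at time $t_{k-1}$ to a state $y_k$ at time $t_k$ with
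\[
\|y_k-\Psi_ky_{k-1}\|<\ve/N .
\]
The concatenated control has the form $p(t)\chi_\omega(x)$ with $p$ piecewise constant. Its final state is $y_N$, and $\|y_N-\Psi_N\circ\dots\circ\Psi_1(u_0)\|\le e^{LT}\ve$. Together with \eqref{trotter}, this proves the theorem.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Assume (i). Let $w=\Phi^0_{0,T}u_0$, let $\ell_k$ be given by \eqref{gk}, and put $g=\ell_k\chi_{\widehat E}$. Consider the controls
\[
\alpha_\tau(x,t)=\tau^{-1}g(x)\chi_{(T-\tau,T)}(t).
\]
As $\tau\to0$, the states $\Phi^0_{0,T-\tau}u_0$ stay in a compact set and converge to $w$. Lemmas \ref{short} and \ref{limits}(a) thus give $\Phi^{\alpha_\tau}_{0,T}u_0\to e^gw$. By Theorem \ref{T2}, $e^gw$ is also a limit of final states produced by scalar controls with profile $\chi_\omega$. Since $e^gw=e^{\ell_k}w$ a.e. on $G$, letting $k\to\infty$ proves (ii). Clearly (ii) implies (iii).

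Suppose that (i) fails. The set $I\setminus\widehat E$ is open, so it contains the closure of an interval $J$ with $|G\cap J|>0$. Every control vanishing outside $E$ vanishes a.e. on $J$. Let $\phi$ be the first Dirichlet eigenfunction on $J$, with $-(a\phi')'=\lambda\phi$ and $0<\phi\le1$ in $J$. Put $y=e^{-(\lambda+3\nu)t}\phi$. By (SL),
\[
y_t-(ay_x)_x=-3\nu y\le f(x,t,y)\qquad\text{in }J\times(0,T).
\]
Take $u_0=1$. The solution $u$ is bounded and nonnegative, so $z=(y-u)^+$ belongs to $L^2(0,T;H_0^1(J))$ and vanishes at $t=0$. Testing with $z$ gives
\[
\frac d{dt}\|z\|^2_{L^2(J)}\le2\nu\|z\|^2_{L^2(J)},
\]
and hence $z=0$. Therefore
\[
\|u(T)\|_{L^2(G)}\ge e^{-(\lambda+3\nu)T}\|\phi\|_{L^2(G\cap J)}>0
\]
for every admissible control. So (iii) fails for the target $u^*=0$.

For the last assertion take $G=I$. The open set $I\setminus\widehat E$ has measure zero only if it is empty.
\end{proof}

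\subsection{Obstructions}

\begin{proof}[Proof of Proposition \ref{sharp}]
(a) Let $w=\Phi^0_{0,T}u_0$, which is positive a.e. For bounded $u_0$, apply \eqref{diff} with $\tilde\alpha=0$. The source $p\mu u$ has the sign of $p$, so either $u(T)\ge w$ or $u(T)\le w$. By continuity, the same holds for every $u_0\in H_+$. The distance from $u(T)$ to $2w\chi_{(0,1)}$ is thus at least
\[
\min\{\|w\|_{L^2(-1,0)},\|w\|_{L^2(0,1)}\}>0 .
\]

(b) Suppose that $\mu=m$ a.e. on $J=(x_0,x_1)$, where $\overline J\subset I$. Let $\phi$ be the third Dirichlet eigenfunction on $J$, with $-(a\phi')'=\lambda\phi$, extended by zero to $I$. By Sturm's theorem it changes sign exactly twice in $J$. We can therefore normalize it so that $\phi'(x_0)>0>\phi'(x_1)$.

Take $u_0=\phi^+$ and $u^*=\phi^-$. Since $\phi\in V$ and $u\ge0$,
\[
\frac d{dt}\langle u,\phi\rangle=(mp(t)-\lambda)\langle u,\phi\rangle-\big[a\phi'u\big]_{x_0}^{x_1}\ge(mp(t)-\lambda)\langle u,\phi\rangle .
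\]
It follows that $\langle u(T),\phi\rangle\ge0$. As $\langle u^*,\phi\rangle=-\|\phi^-\|^2$, we obtain $\|u(T)-u^*\|\ge\|\phi^-\|^2/\|\phi\|$.
\end{proof}

\section{Energy balance models in climate science}\label{sec:climate}

In the zonally averaged Budyko--Sellers model \cite{B,S}, $u$ is the absolute temperature and $a(x)=1-x^2$. Then $\xi_a=\operatorname{artanh}x$ is integrable, so we are in case (S). A balance between absorbed radiation and Stefan--Boltzmann emission has the form
\[
f(x,t,u)=Q\,\Sigma(x,t)\,\beta(u)-\sigma_0|u|^3u ,
\]
where $Q,\sigma_0>0$ are constants, $\Sigma\ge0$ is the bounded insolation and $\beta\ge0$ is the coalbedo.

If $\beta$ is Lipschitz, as in Sellers' model, this function satisfies (SL) with $\vartheta=4$. It lies outside the assumptions of \cite{F}, which require $\vartheta<3$ in case (S) and $f(x,t,0)=0$. Budyko's discontinuous coalbedo is not covered by our results.

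For this model, with a control term $\alpha u$, Theorem \ref{T3} answers the localization question of \cite{F} for fixed sets of latitudes. Action on a set $E$ prescribes the final temperature approximately on $\widehat E$, and on no essentially larger set. The total measure of $E$ is irrelevant. These are statements about the model only, since no bound is imposed on the amplitude of the control.

\begin{remark}\label{manifold}
The proof of Theorem \ref{T1} for indicator profiles uses no property of the semigroup other than (S1)--(S3). The theorem therefore holds for indicator profiles, with $f$ as in (SL), for the Laplace--Beltrami operator on any compact connected Riemannian manifold $\mathcal M$ without boundary. This includes $\mathbb T^d$ and the sphere, that is, the model before zonal averaging.

Three changes are needed. The number $|I|=2$ is replaced by the volume of $\mathcal M$. The cells in Lemma \ref{mix} are replaced by measurable cells whose diameters tend to zero. The polynomials are replaced by a dense sequence in $C(\mathcal M)$.
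\end{remark}

\subsubsection*{Related open problems}
Our profiles come from a category argument, and we give no estimate for the size of the pulses. We do not know whether a single smooth profile can give nonnegative approximate controllability. We also do not know whether a bounded number of pulses suffices in Theorem \ref{T3} for every set $E$.

\section{Appendix: proofs of the well-posedness results}\label{sec:app}

\begin{proof}[Proof of Lemma \ref{semigroup}]
If $v\in V$, then $|v|$ and $\min\{v^+,1\}$ belong to $V$, and neither operation increases $\mathfrak b(v,v)$. By the Beurling--Deny criteria \cite[Chapter 2]{Ouh}, these two properties imply (S1).

In both cases of (Deg) we have $\xi_a\in L^1(I)$, and the Cauchy--Schwarz inequality gives
\[
|v(x)|\le|v(0)|+|\xi_a(x)|^{1/2}\|\sqrt a\,v'\|\le C\big(1+|\xi_a(x)|^{1/2}\big)\|v\|_V .
\]
A bounded sequence in $V$ is bounded in $H^1$ on compact subintervals, so it has a subsequence converging pointwise in $I$. By the last inequality and dominated convergence, this subsequence converges in $H$. Thus $V$ embeds compactly in $H$, which gives (S2).

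For (S3) we use the irreducibility criterion of \cite[Chapter 2]{Ouh}. A positivity preserving semigroup associated with a closed symmetric form satisfies (S3) if every measurable set $F$ with $\chi_FV\subset V$ is null or has null complement. Here $V$ contains $C_c^\infty(I)$ and consists of continuous functions. So $\chi_FV\subset V$ forces $\chi_F$ to agree a.e. with a continuous function on $I$, which must be constant.
\end{proof}

\begin{proof}[Proof of \eqref{lin} and Proposition \ref{wp}]
Adding a constant to $c$ multiplies $U^c_{s,t}$ by a positive number. For $c\ge0$, each term of the Picard series for $U^c_{s,t}v$, with $v\ge0$, is nonnegative and nondecreasing in $c$. Hence $U^c_{s,t}$ preserves positivity and is monotone in $c$ on $H_+$, for all bounded $c$. This proves \eqref{lin}.

Let $v$ be bounded, and replace $f$ by $f_M(x,t,y)=f(x,t,y_M)$, where $y_M$ is the truncation of $y$ at level $M$. The function $f_M$ is globally Lipschitz in $y$. So the integral equation has a unique solution $u\in C([s,T];H)$, by the contraction principle. Put
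\[
c=\alpha+\frac{f_M(\cdot,\cdot,u)-f(\cdot,\cdot,0)}u .
\]
Then $c$ is bounded, $c\le\|\alpha(t)\|_\infty+\nu$, and
\begin{equation}\label{rep}
u(t)=U^c_{s,t}v+\int_s^tU^c_{\sigma,t}f(\cdot,\sigma,0)\,d\sigma .
\end{equation}
By \eqref{lin} and (S1), $u$ satisfies \eqref{dom}. This gives an $L^\infty$ bound independent of $M$. For large $M$ the truncation is inactive, and $u$ is a bounded solution.

Equation \eqref{diff} with $\tilde\alpha=\alpha$ gives uniqueness and \eqref{lip}. It also shows that $\Phi^\alpha_{s,t}$ preserves order. By \eqref{lip}, the flow extends to $H$ as a uniform limit in $t$. Continuity in time, the flow property, order preservation and \eqref{dom} pass to the limit.

If $v\ge0$ is bounded, then \eqref{rep} and \eqref{lin} give $u(t)\ge e^{-\|c\|_\infty(t-s)}S(t-s)v$. By (S3), this is positive a.e. when $v\ne0$ and $t>s$. For general $v\in H_+$, compare with the solution starting from $\min\{v,1\}$.
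\end{proof}

\begin{remark}\label{same}
A strict solution $\tilde u$ in the sense of \cite{F} belongs to $L^2(0,T;D(A))\cap H^1(0,T;H)$. Let $u$ be a bounded solution with the same control. Testing the equation for $\tilde u-u$ with $\tilde u-u$ gives $\|\tilde u(t)-u(t)\|\le e^\Lambda\|\tilde u(0)-u(0)\|$. Letting $u(0)\to\tilde u(0)$ in $H$ shows that $\tilde u(t)=\Phi^\alpha_{0,t}\tilde u(0)$. The strong solutions of \cite{F} are limits of strict solutions in $C([0,T];H)$, so they are also given by $\Phi^\alpha$.
\end{remark}

\end{document}
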